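# Exact Convergence Conditions for Distributed Max–Min Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm of Shi and Johansson in which each of $n$ nodes moves to a convex combination of its own state and the smallest and largest states of its neighbors, with time-varying weights common to all nodes. We characterize the weight sequences that guarantee consensus on all digraph sequences that are jointly quasi-strongly connected over windows of length $B$, and likewise for strong connectivity. The criterion holds for arbitrary weights and is stated through a sequence of independent random signs. It also determines the worst-case contraction on each time interval, up to a factor depending only on $n$. Under regularity assumptions it reduces to one series. For strong connectivity and weights of bounded variation, consensus holds exactly when the total weight given to neighbors diverges. For quasi-strong connectivity we find the exact series when the two neighbor weights are positive and they and their ratio are monotone. Finally, we disprove the conjecture of Shi and Johansson on nearest-neighbor graphs and give the exact condition that replaces it.

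## 1 Introduction

Linear averaging over a switching graph reaches consensus under joint connectivity, provided the nonzero weights, including the self-weights, stay bounded away from zero [4, 5]. Shi and Johansson [1] introduced a nonlinear model that needs no such bound. At time $k$, each node gives weight $\eta_k$ to itself, $\alpha_k$ to its smallest neighbor and $\beta_k$ to its largest neighbor. The model includes max-consensus and the midpoint algorithm [7].

The main convergence results of [1] are sufficient conditions. They require divergence of a series of products of $(n-1)^2B$ consecutive weights under quasi-strong connectivity, and of $(n-1)B$ consecutive weights under strong connectivity. The necessary condition on the weights in [1] is $\sum_k(1-\eta_k)=\infty$, which leaves a wide gap. For nearest-neighbor graphs with $\eta_k\equiv0$, consensus is proved there for monotone $\alpha_k\in(0,1)$ and conjectured for all $\alpha_k\in(0,1)$. That work was continued in [2, 3]. Our theorem numbers refer to [1], and we have not checked the wording of the theorems in [2, 3].

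Related models give partial information. Charron-Bost, Függer and Nowak [6, 7] bound convergence times on rooted graphs for algorithms with a uniform safety margin. Hendrickx and Tsitsiklis [8] allow vanishing weights in continuous time under a cut-balance condition. Cicolani, Continelli and Pignotti [9] allow weights that decay like $t^{-a}$ in a continuous-time model on a fixed rooted digraph of depth at most $1/a$. We know of no earlier necessary and sufficient condition for the max–min model on these graph classes.

In this paper we close the gap.

- Theorem 1 is a necessary and sufficient condition on arbitrary weights for consensus on all graph sequences of either connectivity class. It comes with two-sided contraction bounds.
- Theorem 2 shows that $\sum_k(1-\eta_k)=\infty$ is also sufficient under strong connectivity, if the weights have bounded variation, or if $B=1$ and $\alpha_k,\beta_k$ stay away from $1$.
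- Theorem 3 gives the exact series under quasi-strong connectivity, when $\alpha_k,\beta_k$ are eventually positive and $\alpha_k,\beta_k,\alpha_k/\beta_k$ are eventually monotone.
- Theorem 4 gives the exact condition for nearest-neighbor graphs when $\alpha_k,\beta_k<1$ and $n$ exceeds the finite-time threshold of [1]. It shows that the conjecture is false.

We also point out that Theorem 4 of [1] needs a correction (Remark 2).

Several ingredients have precedents. Reading a max–min average as a coin toss is the idea behind tug-of-war games [11]. Cuts between sorted states are used in [10], and geometrically weighted sums of sorted states in [8]. Our extremal graphs resemble the butterfly graph of [6]. The new step is a comparison, valid in both directions, between the nonlinear dynamics and tokens moving on a line.

Section 2 defines the problem and Section 3 constructs the extremal graphs. Sections 4 and 5 treat time-dependent and state-dependent graphs. Section 6 gives examples and Section 7 concludes.

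## 2 Problem Definition

### 2.1 Network

The node set is $\mathcal V=\{1,\dots,n\}$, with $n\ge3$. At time $k\geq 0$ the network is a digraph $\mathcal G_k$. The set $\mathcal N_v(k)$ consists of $v$ and all $u$ such that $(u,v)$ is an arc. A digraph is *quasi-strongly connected* if it has a *center*, that is, a node from which all nodes can be reached.

Fix $B\ge1$. A *window* is a set of $B$ consecutive times. Let $\mathbb Q$ be the class of graph sequences whose union over every window is quasi-strongly connected. Define $\mathbb S$ in the same way with strong connectivity.

### 2.2 Algorithm

The update is
$$x_v(k+1)=\eta_kx_v(k)+\alpha_k\min_{u\in\mathcal N_v(k)}x_u(k)+\beta_k\max_{u\in\mathcal N_v(k)}x_u(k),\tag{1}$$
where $\eta_k,\alpha_k,\beta_k\ge0$ have sum $1$. The minimum state $h(k)$ is nondecreasing and the maximum state $H(k)$ is nonincreasing. Put $\Phi=H-h$.

Replacing $x$ by $-x$ exchanges $\alpha$ and $\beta$. We call this *reflection*. For a set $A$ of times, $\alpha(A)=\sum_{k\in A}\alpha_k$ is its *$\alpha$-mass*, and similarly for other sequences.

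### 2.3 Problem

*Global consensus* means that $\Phi(k)\to0$ for every initial time and initial state. The weights *guarantee consensus on* $\mathbb G\in\{\mathbb Q,\mathbb S\}$ if global consensus holds for every graph sequence in $\mathbb G$. We want to characterize these weights and to estimate
$$\tau(s,t)=\sup\ \Phi(t)/\Phi(s),\qquad s<t,$$
where the supremum is over sequences in $\mathbb G$ and states $x(s)$ with $\Phi(s)>0$.

The answer uses independent *letters* $\omega_k$ with
$$\mathbb P(\omega_k=-1)=\alpha_k,\qquad \mathbb P(\omega_k=0)=\eta_k,\qquad \mathbb P(\omega_k=+1)=\beta_k.$$
The elements of $\mathcal K=\{1,\dots,n-1\}$ are called *cuts*.

**Definition 1.** A *schedule* is a deterministic sequence $(b_k,L_k,R_k)$ with $b_k\in\mathcal K$ and $L_k,R_k\subseteq\mathcal K$. For a window $W$, let $L_W$ and $R_W$ be the unions of $L_k$ and $R_k$ over $k\in W$. The schedule is

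- *$\mathbb S$-admissible* if $L_W=R_W=\mathcal K$ for every window $W$;
- *$\mathbb Q$-admissible* if, for every window $W$ and all cuts $i\le j$, we have $i\in L_W$ or $j\in R_W$.

**Definition 2.** At each time $k$, a *plus token* and a *minus token* are born at $b_k$. All living tokens then read $\omega_k$.

- A plus token at $i$ dies if $\omega_k=-1$. It moves to $i-1$ if $\omega_k=+1$ and $i\in L_k$, and otherwise stays. It *exits* on reaching $0$.
- A minus token at $j$ dies if $\omega_k=+1$. It moves to $j+1$ if $\omega_k=-1$ and $j\in R_k$, and otherwise stays. It *exits* on reaching $n$.

Let $p^\pm(s,t)$ be the probability that some token of sign $\pm$ born in $[s,t)$ exits on reading only letters with index below $t$. Let $\pi(s,t)$ be the minimum of $p^+(s,t)+p^-(s,t)$ over $\mathbb G$-admissible schedules.

For example, take $\mathbb G=\mathbb S$ and $B=1$. A token born at time $k$ exits precisely when the nonzero letters from time $k$ on begin with $b_k$ pluses or with $n-b_k$ minuses.

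## 3 Convergence Impossibilities

Comparing the updates of a minimal and a maximal node gives $\Phi(k+1)\ge\eta_k\Phi(k)$. Hence on any graph
$$\sum_k(1-\eta_k)=\infty\tag{2}$$
is necessary for global consensus [1, Theorem 2]. The next result gives further obstructions.

**Proposition 1.** *For every $\mathbb G$-admissible schedule there is a graph sequence in $\mathbb G$ with the following property. For every $s$, some initial state with $\Phi(s)=1$ satisfies*
$$\Phi(t)\ge1-p^+(s,t)-p^-(s,t)\qquad\text{for all }t>s.$$

*Proof.* Let $\mathcal G_k$ have the arcs
$$(i+1,i)\ \ (i\in L_k),\qquad (j,j+1)\ \ (j\in R_k),\qquad (1,v)\ \ (v\le b_{k+1}),\qquad (n,v)\ \ (v>b_{k+1}).$$
For an $\mathbb S$-admissible schedule, the union over a window contains the path $1,\dots,n$ in both directions. For a $\mathbb Q$-admissible schedule, let $i$ be the smallest cut outside $L_W$, or $i=n$ if there is none. All cuts below $i$ are in $L_W$ and all others are in $R_W$, so node $i$ is a center.

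Set $x_v(s)=\mathbf 1_{v>b_s}$, and consider only plus tokens born at time $s$ or later. Let $X_k=0$ if one of them has exited by time $k$. Otherwise let $X_k$ be the smallest position of a living one, including the token born at $k$. Put $f_v(k)=\mathbb P(X_k<v)$, which is nondecreasing in $v$.

We claim that $x_v(k)\le f_v(k)$. Equality holds at $k=s$. Assume the claim at time $k$. If $v>b_{k+1}$, then $f_v(k+1)=1$ and there is nothing to prove. If $v\le b_{k+1}$, put $e=\mathbf 1_{v\in L_k}$. Then $1\in\mathcal N_v(k)\subseteq\{1,\dots,v+e\}$, so
$$x_v(k+1)\le\eta_kf_v(k)+\alpha_kf_1(k)+\beta_kf_{v+e}(k)=f_v(k+1).$$
The equality follows by conditioning on $\omega_k$.

Thus $x_1(t)\le p^+(s,t)$. By reflection, $x_n(t)\ge1-p^-(s,t)$. ∎

**Remark 1.** For $\eta_k>0$, Theorem 6 of [1] gives consensus on bidirectional sequences whose union over every $[k,\infty)$ is connected, provided $\inf\alpha_k>0$ or $\inf\beta_k>0$. Apart from finitely many terms, this condition cannot be weakened. Suppose $\liminf\alpha_k=\liminf\beta_k=0$, and choose disjoint infinite sets $A,A'$ with $\beta(A),\alpha(A')\le1/4$. Use the complete graph on $\{1,\dots,n-1\}$ at times in $A$, the complete graph on $\{2,\dots,n\}$ at times in $A'$, and no arcs otherwise. Starting in $[0,1]^n$ with $x_1=0$ and $x_n=1$, we keep $x_1\le1/4$ and $x_n\ge3/4$ forever.

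## 4 Time-dependent Graphs

### 4.1 Arbitrary Weights

Our main result says that Proposition 1 describes every obstruction.

**Theorem 1.** *Let $\mathbb G\in\{\mathbb Q,\mathbb S\}$ and let the weights be arbitrary.*

*(i) The weights guarantee consensus on $\mathbb G$ if and only if, for every $\mathbb G$-admissible schedule, infinitely many tokens exit almost surely.*

*(ii) For all $s<t$,*
$$1-\pi(s,t)\le\tau(s,t)\le\frac1{1+\pi(s,t)/\kappa},$$
*where $\kappa=2^n$. If $B=1$, one may take $\kappa=2n$.*

Since $\pi\le2$, part (ii) gives $\pi/(\kappa+2)\le1-\tau\le\pi$.

Product conditions are a simple special case. Let $P_\ell^-$ and $P_\ell^+$ be the products of $\alpha_k$ and of $\beta_k$ over the block $\ell(n-1)B\le k<(\ell+1)(n-1)B$.

**Corollary 1.** *The weights guarantee consensus on $\mathbb S$ if $\sum_\ell\max\{P^-_\ell,P^+_\ell\}=\infty$, and on $\mathbb Q$ if $\sum_\ell\min\{P^-_\ell,P^+_\ell\}=\infty$.*

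**Remark 2.** The first assertion is Theorem 5 of [1]. Theorem 4 of [1] states that on $\mathbb Q$ divergence of *either* product series suffices, with blocks of length $(n-1)^2B$. This is not correct. Take $\eta_k=\alpha_k=1/2$ on a fixed outward star, with state $1$ at the center and $0$ at the leaves. No state ever changes.

The symmetry step in that proof exchanges $\alpha$ and $\beta$, so the argument supports the condition with the minimum of the two products. The statement may have been amended in [2, 3]. Corollary 1 improves the corrected version by shortening the blocks. The count behind it is that of the nonsplit-product lemma in [6].

### 4.2 Regular Weights

Under regularity assumptions the schedules can be eliminated.

**Theorem 2.** *Assume one of the following:*

*(a) $\sum_k(|\alpha_{k+1}-\alpha_k|+|\beta_{k+1}-\beta_k|)<\infty$, as holds when both sequences are eventually monotone;*

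*(b) $B=1$ and $\limsup_k\max\{\alpha_k,\beta_k\}<1$, as holds when $\inf\eta_k>0$.*

*Then, for each graph sequence in $\mathbb S$, global consensus holds if and only if $\sum_k(1-\eta_k)=\infty$.*

For nonincreasing $\alpha_k$ and $\beta_k$, Corollary 2 of [1] requires $\sum\alpha_k^{(n-1)B}=\infty$ or $\sum\beta_k^{(n-1)B}=\infty$. Theorem 2 lowers the exponent to $1$.

**Theorem 3.** *Assume that, for all large $k$, the weights $\alpha_k,\beta_k$ are positive and each of $\alpha_k$, $\beta_k$, $\alpha_k/\beta_k$ is monotone. Put $m_k=\min\{\alpha_k,\beta_k\}$ and $M_k=\max\{\alpha_k,\beta_k\}$. The weights guarantee consensus on $\mathbb Q$ if and only if*
$$\sum_k m_k\left(\frac{m_k(1-M_k)^{B-1}}{M_k}\right)^{n-2}=\infty,\tag{3}$$
*where the sum is over large $k$.*

The rest of this section proves these statements.

### 4.3 Proof of Theorem 1

Fix a trajectory of (1). At each time, rank the nodes by state, breaking ties arbitrarily. Let $y_1(k)\le\dots\le y_n(k)$ be the sorted states, let $d_i=y_{i+1}-y_i$, and let $V_i(k)$ be the set of nodes of rank at most $i$.

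We associate a schedule with the trajectory. Choose $b_k$ with $y_{b_k}\le(h+H)/2\le y_{b_k+1}$ at time $k$. Put $i\in L_k$ if some $v\in V_i(k)$ satisfies
$$x_v(k+1)\ge\eta_kx_v(k)+\alpha_kh(k)+\beta_ky_{i+1}(k).\tag{4}$$
Put $j\in R_k$ if some $v\notin V_j(k)$ satisfies
$$x_v(k+1)\le\eta_kx_v(k)+\alpha_ky_j(k)+\beta_kH(k).$$
Before the initial time, set $L_k=R_k=\mathcal K$ and $b_k=1$.

**Lemma 1.** *If the graph sequence is in $\mathbb G$, this schedule is $\mathbb G$-admissible.*

*Proof.* Suppose $i\notin L_k$. No arc enters $V_i(k)$ from outside, since its head would satisfy (4). Moreover, for $v\in V_i(k)$ and $u\notin V_i(k)$,
$$x_v(k+1)<(1-\alpha_k)y_{i+1}(k)+\alpha_kh(k)\le x_u(k+1).$$
Hence $V_i(k+1)=V_i(k)$.

So if $i\notin L_W$, the set $V_i$ is constant on $W$ and no arc of the union graph enters it. By reflection, if $j\notin R_W$, the same holds for $\mathcal V\setminus V_j$. Either fact rules out strong connectivity. If both hold with $i\le j$, the two sets are nonempty and disjoint, so there is no center. ∎

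For a vector $F=(F_0,F_1,\dots)$ and $i\in\mathcal K$, define
$$(T_kF)_i=(1-\alpha_k)F_i+\beta_k\mathbf 1_{i\in L_k}(F_{i-1}-F_i).$$
This is the transition operator of a plus token.

**Lemma 2.** *If $F_0\ge\dots\ge F_n=0$ is a convex sequence, then*
$$F_0\big(h(k+1)-h(k)\big)+\sum_{i\in\mathcal K}F_i\,d_i(k+1)\ge\sum_{i\in\mathcal K}(T_kF)_i\,d_i(k).\tag{5}$$

*Proof.* Quantities without a time argument are taken at time $k$. Let $r(v)$ be the rank of $v$. Let $r'(v)$ be the largest $r$ with $x_v(k+1)\ge\eta x_v+\alpha h+\beta y_r$. Since $v$ is its own neighbor, $r'(v)\ge r(v)$. Also
$$x_v(k+1)-h\ge\sum_{i\in\mathcal K}d_i\big(\eta\mathbf 1_{r(v)>i}+\beta\mathbf 1_{r'(v)>i}\big).$$

Exactly $i$ nodes have $r(v)\le i$. By (4), at most $i-\mathbf 1_{i\in L}$ nodes have $r'(v)\le i$. So for a cut $i\le j$, any set of $j$ nodes contains at least $j-i$ nodes with $r(v)>i$, and at least $j-i+\mathbf 1_{i\in L}$ nodes with $r'(v)>i$. Summing over $v\in V_j(k+1)$ gives, for $1\le j\le n$,
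$$\sum_{i\le j}\big(y_i(k+1)-h\big)\ge(1-\alpha)\sum_{i\le j}(y_i-h)+\beta\sum_{i\le j,\ i\in L}d_i.$$

Put $c_i=F_{i-1}-F_i$ for $1\le i\le n$, and $c_{n+1}=0$. Multiply the $j$th inequality by $c_j-c_{j+1}\ge0$ and add. This yields
$$\sum_ic_i\big(y_i(k+1)-h\big)\ge(1-\alpha)\sum_ic_i(y_i-h)+\beta\sum_{i\in L}c_id_i,$$
which is (5) after summation by parts. ∎

**Lemma 3.** *For the schedule of the trajectory, and for $s<t$ with $s$ at least the initial time,*
$$\Phi(s)\ge\Big(1+\frac{p^+(s,t)+p^-(s,t)}{2^n}\Big)\Phi(t).\tag{6}$$
*If $B=1$ and the graph sequence is in $\mathbb G$, some $\mathbb G$-admissible schedule satisfies (6) with $2n$ in place of $2^n$.*

*Proof.* In this proof "exit" means exit by time $t$. Let $A_i(k)$ be the event that an additional plus token, placed at $i$ at time $k$, exits. The event $A_0(k)$ is certain. Plus tokens keep their order and die together, so $A_i(k)$ decreases in $i$.

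Let $N(k)$ be the event that none of the plus tokens born in $[k,t)$ exits. For $0\le i\le n-1$ define
$$u_i(k)=\mathbb P\big(A_i(k)\cap N(k+1)\big)\quad(k<t),\qquad w_i(k)=\mathbb P\big(A_i(k)\cap N(k)\big)\quad(k\le t).$$
Then $w_i(t)=0$ for $i\ge1$, and
$$u_i(k)=\big(T_kw(k+1)\big)_i\ \ (i\in\mathcal K),\qquad w_i(k)=\big(u_i(k)-u_{b_k}(k)\big)^+,\qquad p^+(s,t)=\sum_{k=s}^{t-1}u_{b_k}(k).\tag{7}$$
The first identity follows by conditioning on $\omega_k$. The second holds because the events $A_i(k)$ are nested and $N(k)=N(k+1)\setminus A_{b_k}(k)$. The third decomposes according to the last-born token that exits.

Put $F_i(k)=2^{-i}w_i(k)$ for $i<n$ and $F_n(k)=0$. This sequence is convex, since $F_{i-1}\ge2F_i$, and $F_0\le1$. By (7), for $i\in\mathcal K$,
$$\big(T_kF(k+1)\big)_i\ge2^{-i}u_i(k)\ge F_i(k)+2^{1-n}u_{b_k}(k)\mathbf 1_{i\le b_k}.$$
Let $\Psi(k)=\sum_{i\in\mathcal K}F_i(k)d_i(k)$. The choice of $b_k$ gives $\sum_{i\le b_k}d_i(k)\ge\Phi(k)/2\ge\Phi(t)/2$. Lemma 2 therefore yields
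$$h(k+1)-h(k)+\Psi(k+1)\ge\Psi(k)+2^{-n}u_{b_k}(k)\Phi(t).$$
Sum over $k$, using $\Psi(t)=0\le\Psi(s)$, to get
$$h(t)-h(s)\ge2^{-n}p^+(s,t)\Phi(t).$$
Reflection gives $H(s)-H(t)\ge2^{-n}p^-(s,t)\Phi(t)$. Adding proves (6).

Now let $B=1$. Replace $L_k$ by the largest initial segment of $\mathcal K$ that it contains, and $R_k$ by the largest final segment that it contains. Admissibility is preserved, and (5) remains true because its right side can only decrease.

Define $u,w$ for the new schedule and take $F_i(k)=\sum_{j=i}^{n-1}w_j(k)$. This sequence is convex and $F_0\le n$. As $L_k$ is an initial segment, telescoping gives
$$\sum_{j=i}^{n-1}u_j(k)\le(1-\alpha_k)F_i(k+1)+\beta_k\mathbf 1_{i\in L_k}w_{i-1}(k+1)=\big(T_kF(k+1)\big)_i.$$
The left side is at least $F_i(k)+u_{b_k}(k)\mathbf 1_{i\le b_k}$. The same summation now gives $n(h(t)-h(s))\ge p^+(s,t)\Phi(t)/2$, and reflection finishes the proof. ∎

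Part (ii) of the theorem follows from Proposition 1 and Lemmas 1 and 3.

For part (i), suppose first that the token condition holds. Take any trajectory on a sequence in $\mathbb G$, and let $\Phi_\infty=\lim\Phi(k)$. For its schedule, $\lim_t(p^++p^-)(s,t)\ge1$ for every $s$. By (6), $\Phi(s)\ge(1+2^{-n})\Phi_\infty$. Letting $s\to\infty$ gives $\Phi_\infty=0$.

Conversely, suppose the condition fails for some admissible schedule. That infinitely many tokens exit is a tail event, so it has probability $0$ by Kolmogorov's zero–one law. For some $s$ we then have $p^\pm(s,t)\le1/4$ for all $t$. Proposition 1 gives a trajectory with $\Phi(t)\ge1/2$ for all $t$. ∎

### 4.4 Proof of Corollary 1

Call an interval of times *successful* if some token born in it exits on reading letters of that interval only. Disjoint intervals succeed independently. By the second Borel–Cantelli lemma and Theorem 1, consensus is guaranteed if every admissible schedule has disjoint intervals whose success probabilities have infinite sum. We use this in all three remaining proofs of the section.

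Consider the two tokens born at the start of block $\ell$. Let the plus token read only $+1$ and the minus token read only $-1$. Until one exits, their positions satisfy $i\le j$.

For a $\mathbb Q$-admissible schedule, at least one of them moves in each window. Together they can make only $n-2$ moves without an exit, so one exits within the block. The block thus succeeds with probability at least $\min\{P_\ell^-,P_\ell^+\}$. For an $\mathbb S$-admissible schedule each token moves in every window, so both exit and the maximum is a lower bound. ∎

### 4.5 Proof of Theorem 2

We need two estimates.

**Lemma 4.** *Let $I_1,\dots,I_{n-1}$ be consecutive intervals with union $I$, and let $0<\rho\le1$. Suppose that for each cut $j$, either $b_k>j$ for some $k\in I_j$, or*
$$\alpha(\{k\in I_j:j\in R_k\})\ge\rho.$$
*Then $I$ succeeds with probability at least $(\rho/2)^{n-1}\prod_{k\in I}(1-\beta_k)$.*

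*The reflected statement also holds. In it the intervals occur in the order $I_{n-1},\dots,I_1$, the first alternative is $b_k<j$, and $\alpha,\beta,R$ are replaced by $\beta,\alpha,L$.*

*Proof.* We may assume the product is positive. Condition on the absence of $+1$ in $I$. The letters remain independent, and $\omega_k=-1$ has probability at least $\alpha_k$.

For each $j$ satisfying the second alternative, a letter $-1$ occurs at some $k\in I_j$ with $j\in R_k$ with probability at least $1-e^{-\rho}\ge\rho/2$. Suppose all these independent events occur. By induction on $j$, some minus token born in $I$ is beyond $j$ at the end of $I_j$. For $j=n-1$ it has exited. ∎

**Lemma 5.** *Let $\gamma_k\in[0,1]$ have total variation at most $D$, and let $A$ meet every window. Then every finite interval $I$ satisfies*
$$\gamma(A\cap I)\ge\gamma(I)/B-D-1.$$
*If $B=1$, this holds with $D=0$ for every sequence.*

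*Proof.* Split $I$ into windows and a remainder of fewer than $B$ times. On each window $W$, the mean $\gamma(W)/B$ is at most $\gamma(A\cap W)$ plus the variation on $W$. The remainder contributes at most $1$ to $\gamma(I)/B$. If $B=1$, then $A$ contains all times. ∎

We will also use that, when $\gamma_k\le\bar\gamma<1$ on $I$,
$$\prod_{k\in I}(1-\gamma_k)\ge\exp\big(-\gamma(I)/(1-\bar\gamma)\big).\tag{8}$$

Necessity in Theorem 2 is (2). For sufficiency, assume $\sum(\alpha_k+\beta_k)=\infty$. Under (a), both sequences converge, and if one limit is $1$ then Corollary 1 applies. So in either case we may assume that $\alpha_k,\beta_k\le\bar\gamma<1$ from some time on.

Let $D$ bound both total variations in case (a), and let $D=0$ in case (b). Put $K=B(D+2)$. Divide the late times into consecutive cells of $(\alpha+\beta)$-mass between $2K$ and $2K+1$.

Consider a union $I$ of $2n-3$ consecutive cells. Either $n-1$ of them have $\alpha$-mass at least $K$, or $n-1$ of them have $\beta$-mass at least $K$. By reflection, assume the former. Split $I$ into $n-1$ consecutive intervals, each of $\alpha$-mass at least $K$.

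For an $\mathbb S$-admissible schedule, each set $\{k:j\in R_k\}$ meets every window. By Lemma 5, the hypothesis of Lemma 4 holds with $\rho=1$. Since $\beta(I)$ is bounded, (8) shows that $I$ succeeds with probability at least a positive constant. There are infinitely many disjoint such intervals. ∎

### 4.6 Proof of Theorem 3

Changing finitely many weights affects neither (3) nor the token condition. By reflection, we may therefore assume that positivity and monotonicity hold from time $0$ and that $r_k:=\alpha_k/\beta_k\le1$. In particular $\alpha_k\le1/2$ and $\beta_k<1$. The general term of (3) is
$$\theta_k=\alpha_k\big(r_k(1-\beta_k)^{B-1}\big)^{n-2}.$$
Below, $c$ and $C$ are positive constants that depend only on $n$, $B$ and the weight sequence.

**Necessity.** Suppose $\sum\theta_k<\infty$. Take $b_k\equiv1$ and $L_k\equiv\emptyset$. Let $R_k=\mathcal K$ when $B$ divides $k$, and $R_k=\emptyset$ otherwise. This schedule is $\mathbb Q$-admissible, and no plus token exits.

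For a multiple $t$ of $B$, let $E_t$ be the event that $\omega_t=-1$ and that $n-2$ further letters $-1$ occur at multiples of $B$ before the next $+1$. If a minus token born at time $s$ exits, some $E_t$ with $t\ge s$ occurs.

After one such letter at time $t'\ge t$, the probability of another is at most
$$\prod_{t'<l<t'+B}(1-\beta_l)\sum_{k\ge t'+B}r_k\beta_k\prod_{t'+B\le l<k}(1-\beta_l)\le C(1-\beta_t)^{B-1}r_t.$$
Here the sum without the factors $r_k$ is at most $1$. We also used that a bounded positive monotone sequence satisfies $\gamma_k\le C\gamma_t$ for $k\ge t$.

Hence $\mathbb P(E_t)\le C\theta_t$. Almost surely only finitely many $E_t$ occur, so only finitely many tokens exit. By Theorem 1, consensus is not guaranteed.

**Sufficiency when $\lim\beta_k<1$.** Suppose $\sum\theta_k=\infty$, and fix a $\mathbb Q$-admissible schedule. Since $\theta_k\le\beta_kr_k^{n-1}$, we have $\sum\beta_k=\infty$.

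Divide time into *cells* of $\beta$-mass between $4B$ and $4B+1$. Combine them into *groups* of $n-1$ consecutive cells, numbered $g=1,2,\dots$. Let $\rho_g$ be the minimum of $r_k$ up to the end of group $g$, and put $\rho_0=1$. Then $\rho_g$ is nonincreasing, and $\rho_g\le r_k\le C\rho_{g-1}$ on group $g$. Consequently
$$\sum_g\rho_g^{\,n-1}=\infty,\tag{9}$$
and group $g$ has $\alpha$-mass at most $C\rho_{g-1}$.

Combine consecutive groups into *stages* on which $1\le\sum\rho_g\le2$. Each stage has $\alpha$-mass at most $3C$. Combine the stages into *epochs* of $n-1$ consecutive stages, labeled $J_{n-1},\dots,J_1$ in time order. Call $J_i$ *open* if $b_k<i$ for some $k\in J_i$, or if $\beta(\{k\in J_i:i\in L_k\})\ge1$.

If all stages of an epoch are open, the reflected Lemma 4 and (8) show that the epoch succeeds with probability at least $c$.

Otherwise take a stage $J_i$ that is not open, and a cell $I$ of a group $g$ in this stage. For a cut $j<i$ we have $b_k>j$ throughout $I$. For a cut $j\ge i$, the set
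$$\{k:\ i\in L_k\ \text{or}\ j\in R_k\}$$
meets every window. By Lemma 5 with $D=1$, its $\beta$-mass in $I$ is at least $2$. The times with $i\in L_k$ contribute less than $1$. So the times in $I$ with $j\in R_k$ have $\beta$-mass at least $1$, and hence $\alpha$-mass at least $\rho_g$. By Lemma 4 and (8), every group $g$ in $J_i$ succeeds with probability at least $c\rho_g^{\,n-1}$.

Let $\bar\rho$ be the last value of $\rho_g$ in the epoch. In both cases, the epoch contains disjoint intervals whose success probabilities add up to at least $c\bar\rho^{\,n-2}$. The contribution of the next epoch to (9) is at most $2(n-1)\bar\rho^{\,n-2}$. The success probabilities therefore have infinite sum.

**Sufficiency when $\lim\beta_k=1$.** Now $\beta_k$ is nondecreasing and $\alpha_k$ is nonincreasing. The sequence
$$\theta'_k=\alpha_k^{n-1}(1-\beta_k)^{(n-2)(B-1)}$$
is nonincreasing and has infinite sum. Use stages of length $(n-1)B$, and form epochs $J_{n-1},\dots,J_1$ as before. This time call $J_i$ open if $b_k<i$ or $i\in L_k$ for some $k\in J_i$.

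If all stages are open and all letters in the epoch are $+1$, then by the end of $J_i$ some plus token born in the epoch is below $i$. So the epoch succeeds with probability at least $\beta_0^{(n-1)^2B}$.

If $J_i$ is not open, then $b_k\ge i$ on $J_i$, and every cut $j\ge i$ lies in $R_W$ for every window $W\subseteq J_i$. We choose a minus token born in the first window of $J_i$.

- If $b_k\ge2$ at some time of that window, take the token born then. It needs at most $n-2$ moves.
- Otherwise $b_k=i=1$ throughout that window. Take the token born at a time with $1\in R_k$. It can move at once, and then needs $n-2$ more moves.

Require the letter $-1$ whenever the token's position is in $R_k$, and a letter other than $+1$ at the other times. The token then exits within $J_i$, after at most $n-1$ moves and $(n-2)(B-1)$ waiting steps. This has probability at least $\theta'_t$, where $t$ is the last time of the epoch.

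In both cases the epoch succeeds with probability at least $c\theta'_t$. The epochs have equal length and $\theta'$ is nonincreasing, so these probabilities have infinite sum. ∎

## 5 State-dependent Graphs

### 5.1 State-dependent Communication

In the $\mu$-nearest-neighbor graph of [1], the neighbors of a node are itself, the $\mu$ nearest nodes with strictly smaller state, and the $\mu$ nearest nodes with strictly larger state. If a side has fewer than $\mu$ nodes, all of them are taken.

For $\eta_k\equiv0$ and $n\le\mu+1$, consensus takes one step [1, Theorem 8]. We assume $n>\mu+1$ and put
$$q=\Big\lceil\frac{n-1}{\mu}\Big\rceil\ge2.$$

### 5.2 Basic Lemmas

The update preserves order and equality of states [1, Lemma 2], because the extreme neighbor values are nondecreasing functions of a node's own state. Label the nodes so that $x_1(k)\le\dots\le x_n(k)$ at all times. The set $Z_k=\{j\in\mathcal K:d_j(k)>0\}$ can only shrink.

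For $j\in Z_k$, let $j^-$ be its predecessor in $Z_k\cup\{0\}$ and $j^+$ its successor in $Z_k\cup\{n\}$.

**Lemma 6.** *For $j\in Z_k$, with sums over $g\in\mathcal K$,*
$$d_j(k+1)=\eta_kd_j(k)+\alpha_k\sum_{j^-<g+\mu\le j}d_g(k)+\beta_k\sum_{j\le g-\mu<j^+}d_g(k).\tag{10}$$

*Proof.* Set $x_v=x_1$ for $v<1$ and $x_v=x_n$ for $v>n$. The extreme neighbor values of node $j$ are $x_{j^-+1-\mu}$ and $x_{j+\mu}$. Those of node $j+1$ are $x_{j+1-\mu}$ and $x_{j^++\mu}$. Subtract the two updates. ∎

Given $Z\subseteq\mathcal K$, let a particle on $Z$ read the letters as follows. From $g$, the letter $-1$ sends it to the smallest element that is at least $g+\mu$. The letter $+1$ sends it to the largest element that is at most $g-\mu$. It dies if the required element does not exist, and it stays put on the letter $0$.

**Lemma 7.** *The particle cannot survive an interval $I$ with $|\sum_{k\in I}\omega_k|\ge q$.*

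*Proof.* Let $\lambda(g)$ be the largest $l$ for which $Z$ contains $g_0<\dots<g_l=g$ with consecutive differences at least $\mu$. The function $\lambda$ is nondecreasing on $Z$, and $0\le\lambda\le\lfloor(n-2)/\mu\rfloor=q-1$.

A move to the right raises $\lambda$ by at least $1$. A move to the left lowers it by at most $1$, since the new position is at least the element $g_{l-1}$ of a longest chain. Survival therefore forces $-\sum_I\omega_k\le q-1$. Reflection gives the other bound. ∎

### 5.3 Convergence for Nearest-neighbor Graph

Let $\sigma_k\in\{-1,0,1\}$ be a most likely value of $\omega_k$, and put $\varepsilon_k=1-\max\{\eta_k,\alpha_k,\beta_k\}$.

**Theorem 4.** *Let $n>\mu+1$ and $\alpha_k,\beta_k<1$ for all $k$. Global consensus holds on the $\mu$-nearest-neighbor graph if and only if at least one of the following holds:*

*(a) $\sum_k\varepsilon_k=\infty$;*

*(b) for every $s$, some finite interval $I\subset[s,\infty)$ has $|\sum_{k\in I}\sigma_k|\ge q$.*

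*If neither holds, consensus fails for every initial time and every initial state with distinct entries.*

*Proof.* Given a trajectory, choose $s$ such that $Z_k=Z$ is constant for $k\ge s$. Then (10) is the forward equation of the particle on $Z$, so
$$\Phi(t)=\sum_{g\in Z}d_g(s)\,\mathbb P\big(\text{the particle started at $g$ at time $s$ survives until }t\big).$$

Suppose (a) holds. With $\omega'_k$ an independent copy of $\omega_k$,
$$\operatorname{Var}\omega_k\ge\tfrac12\mathbb P(\omega_k\ne\omega'_k)\ge\varepsilon_k/2.$$
The letters are bounded and their variances have infinite sum. The central limit theorem gives $\mathbb P(|\sum_{s\le k<t}\omega_k|<q)\to0$, so $\Phi(t)\to0$ by Lemma 7.

Suppose (a) fails and (b) holds. Almost surely $\omega_k=\sigma_k$ for all large $k$. Lemma 7 again gives $\Phi(t)\to0$.

Now suppose both fail, and start from distinct states. Let
$$Y=\{1,1+\mu,\dots,1+(q-1)\mu\}\subseteq\mathcal K,$$
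and put $d_g=0$ for $g\notin\mathcal K$. As long as $Y\subseteq Z_k$, (10) gives
$$d_j(k+1)\ge\eta_kd_j(k)+\alpha_kd_{j-\mu}(k)+\beta_kd_{j+\mu}(k),\qquad j\in Y.\tag{11}$$
The right side is positive. This is clear if $\eta_k>0$. If $\eta_k=0$, then $\alpha_k,\beta_k>0$, and one of $j\pm\mu$ lies in $Y$ because $q\ge2$. Hence $Y\subseteq Z_k$ at all times.

Since (b) fails, for large $s$ the partial sums of $\sigma_s,\sigma_{s+1},\dots$, including the empty sum, lie among $q$ consecutive integers. So we can choose $j_s\in Y$ such that the path $j_{k+1}=j_k-\mu\sigma_k$ stays in $Y$. Along this path, (11) gives
$$\Phi(t)\ge d_{j_t}(t)\ge d_{j_s}(s)\prod_{k\ge s}(1-\varepsilon_k)>0\qquad\text{for all }t\ge s.\qquad∎$$

**Remark 3.** The setting of the conjecture in [1] is $\eta_k\equiv0$ and $\alpha_k\in(0,1)$. Let $\alpha_k=2^{-k-2}$ for even $k$ and $\alpha_k=1-2^{-k-2}$ for odd $k$. Then $\sum\varepsilon_k<\infty$ and $\sigma_k$ alternates in sign, so (a) and (b) both fail. The conjecture is therefore false for every $\mu$ and every $n>\mu+1$.

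The monotone case proved in [1] is recovered from Theorem 4. There, either (a) holds or $\sigma_k$ is eventually a nonzero constant.

## 6 Examples

**Example 1.** Let $a>0$ and let the weights be as follows for large $k$. The exact ranges come from Theorems 2 and 3. The last column uses the product conditions of [1], corrected as in Remark 2.

| Class | Weights | Consensus guaranteed exactly for | Range from [1] |
|---|---|---|---|
| $\mathbb S$ | $\alpha_k=\beta_k=k^{-a}$ | $a\le1$ | $a\le\frac1{(n-1)B}$ |
| $\mathbb Q$ | $\alpha_k=\beta_k=k^{-a}$ | $a\le1$ | $a\le\frac1{(n-1)^2B}$ |
| $\mathbb Q$ | $\alpha_k=k^{-a},\ \beta_k=\frac12$ | $a\le\frac1{n-1}$ | $a\le\frac1{(n-1)^2B}$ |
| $\mathbb Q$ | $\alpha_k=\eta_k=k^{-a}$ | $a\le\frac1{(n-2)B+1}$ | $a\le\frac1{(n-1)^2B}$ |

**Example 2.** Let $B=1$ and $\sum\eta_k<\infty$. Give all the remaining weight to $\beta_k$ for $p$ steps, then to $\alpha_k$ for $p$ steps, and repeat. Almost surely the letters eventually form alternating runs of length $p$.

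If $p\ge n-1$, a token exits in every late run. If $p\le n-2$, take $b_k=n-1$ during plus runs and $b_k=1$ during minus runs. Then only finitely many tokens exit. By Theorem 1, consensus on $\mathbb S$ is guaranteed exactly when $p\ge n-1$.

Since (2) holds for every $p$, Theorem 2 needs some assumption on the weights. Moreover, for $\eta_k\equiv0$ the weight sequences with different $p$ are rearrangements of one another. So no test of the form $\sum_kf(\alpha_k,\beta_k)=\infty$ with $f\ge0$ can replace Theorem 1 for arbitrary weights.

## 7 Conclusions

For both uniform connectivity classes, the weights that guarantee consensus of max–min averaging are characterized by the exits of tokens driven by independent letters. Under the regularity assumptions of Theorems 2 and 3, this criterion becomes a single explicit series. The same letters decide convergence on nearest-neighbor graphs, where nearly alternating weights can prevent consensus. We leave open whether the factor $2^n$ in Theorem 1(ii) can be made polynomial for $B\ge2$, and what the criterion is when the weights differ between nodes.

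## References

[1] G. Shi and K. H. Johansson, Finite-time and asymptotic convergence of distributed averaging and maximizing algorithms, arXiv:1205.1733, 2012.

[2] G. Shi and K. H. Johansson, Convergence of distributed averaging and maximizing algorithms, Parts I and II, *American Control Conference*, 2013.

[3] G. Shi, W. Xia and K. H. Johansson, Convergence of max–min consensus algorithms, *Automatica* 62 (2015), 11–17.

[4] J. N. Tsitsiklis, D. P. Bertsekas and M. Athans, Distributed asynchronous deterministic and stochastic gradient optimization algorithms, *IEEE Trans. Automat. Control* 31 (1986), 803–812.

[5] L. Moreau, Stability of multiagent systems with time-dependent communication links, *IEEE Trans. Automat. Control* 50 (2005), 169–182.

[6] B. Charron-Bost, M. Függer and T. Nowak, Approximate consensus in highly dynamic networks: the role of averaging algorithms, arXiv:1408.0620.

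[7] B. Charron-Bost, M. Függer and T. Nowak, Amortized averaging algorithms for approximate consensus, arXiv:1512.04222.

[8] J. M. Hendrickx and J. N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems, arXiv:1102.2361.

[9] C. Cicolani, E. Continelli and C. Pignotti, Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs, arXiv:2608.27263.

[10] A. Nedić, A. Olshevsky, A. Ozdaglar and J. N. Tsitsiklis, On distributed averaging algorithms and quantization effects, arXiv:0711.4179.

[11] Y. Peres, O. Schramm, S. Sheffield and D. B. Wilson, Tug-of-war and the infinity Laplacian, *J. Amer. Math. Soc.* 22 (2009), 167–210.
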